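# Active Learning with Spare Neurons: How the Least Probable Disagreement Region Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

The least probable disagreement region (LPDR) of a sample is the least probability mass that a classifier must relabel in order to change its prediction on that sample. It was proposed as a measure of closeness to the decision boundary of a neural network. This paper determines the LPDR, up to constant factors, for binary one-hidden-layer ReLU networks with $k$ working neurons and $s$ spare ones. We assume $k\ge 11$, linearly independent neurons, at least two output weights of each sign, and a regular input law such as a Gaussian. For $s=0$ the LPDR is comparable to the margin. For $s=1$ it is not, for $s=2$ it vanishes on every activation hyperplane, and for $s\ge3$ it vanishes everywhere. For bias-free networks with a skip connection, the disagreement coefficient is of order $1$, $\log(1/\epsilon)$, $\epsilon^{-1/2}$ and $1/\epsilon$ in these four cases. For the same networks, one spare neuron makes the disagree ratio find only a vanishing fraction of the samples of smallest LPDR as the query fraction tends to zero. This refutes the conjectured rank equivalence of the two measures.

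## 1 Introduction

Uncertainty sampling spends its labels on samples near the current decision boundary. For linear separators this can save exponentially many labels (Balcan et al., 2007), but for a network the distance to the boundary is hard to evaluate. Anonymous (n.d.) proposed to use instead the LPDR, which Cho et al. (2024) developed under the name *least disagree metric*. The proposal rests on two premises. The first is that a small LPDR indicates closeness to the boundary. The second, Conjecture 2 of Anonymous (n.d.), is that the LPDR orders samples in the same way as the *disagree ratio*, the frequency with which Gaussian parameter noise changes a prediction. Both premises were verified analytically for linear classifiers in the plane and then applied to networks.

The LPDR is an infimum over the whole hypothesis space. It therefore depends on capacity that the learned network does not use. This paper asks how much unused capacity the two premises can tolerate, and makes three contributions.

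1. It gives matching upper and lower bounds on the LPDR of each sample, for every number of spare neurons, for the *regular* one-hidden-layer networks defined in Section 3.1. The lower bounds hold against all competing networks of the same width, with no bound on their weights.
2. For regular bias-free networks with a skip connection, it derives the exact order of the disagreement coefficient. The order changes with each of the first three spare neurons.
3. For the same networks, it shows that both premises fail as soon as one neuron is spare.

Table 1: Orders for a regular network $f$ with $s$ spare neurons. Here $z_j$ is the scaled pre-activation of neuron $j$, $\varepsilon_j$ is the sign of its output weight, and $\kappa=\min_j\lvert z_j\rvert$. The last two columns are for Setting II.

| $s$ | LPDR | $\mathbb P[\mathrm{LPDR}\le r]$ | $\theta(\epsilon)$ |
|---|---|---|---|
| $0$ | $\lvert f\rvert$ | $r$ | $1$ |
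| $1$ | $\min_j\{\lvert f\rvert(\lvert f\rvert+\lvert z_j\rvert)+(\varepsilon_jf-\lvert z_j\rvert)_+\}$ | $r\log(1/r)$ | $\log(1/\epsilon)$ |
| $2$ | $\kappa\min(\lvert f\rvert,\kappa)$ | $\sqrt r$ | $\epsilon^{-1/2}$ |
| $\ge3$ | $0$ | $1$ | $1/\epsilon$ |

## 2 Related Work

*Disagreement coefficients* control the label complexity of disagreement-based active learning (Hanneke, 2014). Friedman (2009) showed that the coefficient is bounded for smooth, nondegenerate parametric classes. For networks, Zhu & Nowak (2022) give sufficient conditions for boundedness, and Zhu (2026) leaves a general study open. That unused capacity can force the maximal value $1/\epsilon$ is classical for unions of intervals (Hanneke, 2014), and the three-ReLU hat behind our case $s\ge3$ is folklore. To our knowledge, the sharpness of three and the two intermediate regimes are new.

*Identifiability* results recover ReLU parameters from the real-valued function (Phuong & Lampert, 2020; Grillo & Montúfar, 2026). Carlini et al. (2025) recover them from labels, using points where the decision boundary meets an activation hyperplane. Our proof uses the same points. It must also handle wider competitors that agree with the network only approximately.

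*Limits of networks* with diverging weights need not be networks (Petersen et al., 2021). Grouping neurons by their limiting hyperplane is a standard way to treat such limits; see, for example, Lindsey (2026). We add an estimate of how much disagreement each group creates.

## 3 LPDR of ReLU Networks

### 3.1 Definitions

For classifiers $h,\hat h$ in a hypothesis space $\mathcal H$, let
$$\rho(h,\hat h)=\mathbb P[h(X)\ne\hat h(X)],\qquad L(x)=\inf\{\rho(h,\hat h):h\in\mathcal H,\ h(x)\neq\hat h(x)\}.$$
The second quantity is the LPDR. We say that $h$ *flips* $x$ if $h(x)\ne\hat h(x)$. Write $t_+=\max(t,0)$ and $\operatorname{sgn}0=1$. The learned classifier is $\hat h=\operatorname{sgn}f$, in one of two settings.

**Setting I (biases).** Here $f(x)=a_0+\sum_{j=1}^ka_j(w_j^{\mathsf T}x+w_{j0})_+$ on $\mathbb R^d$. The density of $X$ is continuous, positive and $O((1+\|x\|)^{-d-1})$.

**Setting II (skip connection, no biases).** Here $f(x)=v^{\mathsf T}x+\sum_{j=1}^ka_j(w_j^{\mathsf T}x)_+$. The direction $X/\|X\|$ has a density on the sphere that is bounded above and away from zero.

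Every nondegenerate Gaussian is allowed in Setting I, and every centered one in Setting II. Let $z_0$ be $a_0$ or $v^{\mathsf T}x$ respectively. Let $z_j$ be $|a_j|$ times the $j$th pre-activation, and let $\varepsilon_j=\operatorname{sgn}a_j$. Then
$$f=z_0+\sum_{j=1}^k\varepsilon_j(z_j)_+,\qquad \kappa:=\min_{1\le j\le k}|z_j|.$$

We call $f$ *regular* if $k\ge11$, the functions $z_0,\dots,z_k$ are linearly independent, and each sign occurs at least twice among the $\varepsilon_j$. Independence holds for almost all parameters when $k\le d$ in Setting I, and when $k<d$ in Setting II.

The hypothesis space consists of all networks of the same form with $k+s$ neurons. Thus $\hat h$ has $s$ *spare* neurons, whose output weights are zero. Its LPDR is denoted by $L_s$. The notation $A\asymp B$ means $cB\le A\le CB$ for positive constants $c,C$.

### 3.2 The Order of LPDR

Define
$$\psi_0=|f|,\qquad \psi_1=\min_{1\le j\le k}\big\{|f|(|f|+|z_j|)+(\varepsilon_jf-|z_j|)_+\big\},\qquad \psi_2=\kappa\min(|f|,\kappa).$$

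**Theorem 1** *Let $f$ be regular. Then*
$$L_s(x)\asymp\psi_s(x)\quad(s=0,1,2),\qquad L_s(x)=0\quad(s\ge3).$$
*In Setting I this holds uniformly on each bounded set, and in Setting II uniformly on the unit sphere. The constants depend only on $f$, the law of $X$ and the bounded set.*

Appendices A.1–A.3 contain the proof. The formulas come from modifying $f$ in a thin slab around an activation hyperplane. A change of height $h$ in a slab of width $w$ relabels mass of order at most $hw$, because it matters only near the decision boundary.

One spare neuron, together with a working one, makes a triangular change whose height is at most proportional to its width. Two spare neurons allow more. The working neuron can delay its kink by a distance $\kappa$, at cost $\kappa^2$. The three neurons then form an arbitrarily thin and tall spike at $x$, and rejoin the original function behind it. Three spare neurons form the spike with no help. The lower bounds show that nothing is substantially cheaper than these constructions.

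### 3.3 Deeper Networks

The collapse itself needs no regularity. In a deeper network, call a neuron spare if all its outgoing weights are zero.

**Theorem 2** *Let $\mathcal H$ be the fully connected feedforward ReLU networks with biases of a fixed architecture, with any number of classes.*

1. *If $h'\in\mathcal H$ is nonconstant and has three spare first-layer neurons, then $L(x)\le\mathbb P[X=x]+\rho(h',\hat h)$ for every $\hat h\in\mathcal H$ and every $x$.*
2. *Suppose that $X$ has a density and that $\hat h$ is nonconstant, with one spare neuron in each of its first two hidden layers. Then $L(x)=0$ whenever another first-layer neuron, with a nonzero weight vector, is active at $x$.*

This is proved in Appendix A.4. By part 1, for an atomless law the cost of pruning three first-layer neurons bounds the LPDR of all samples at once.

## 4 Consequences for LPDR-based Active Learning

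### 4.1 Distribution of LPDR

Let $\mathrm{DIS}(r)$ be the set of points flipped by some $h$ with $\rho(h,\hat h)\le r$. The disagreement coefficient is $\theta(\epsilon)=\sup_{r>\epsilon}\mathbb P[X\in\mathrm{DIS}(r)]/r$.

**Theorem 3** *Let $f$ be regular in Setting II. For $0<r,\epsilon\le1/2$, the quantities $\mathbb P[L_s(X)\le r]$ and $\theta(\epsilon)$ have the orders given in Table 1. The lower bounds also hold in Setting I.*

The proof is in Appendix A.5.

### 4.2 Rank of LPDR and the Disagree Ratio

Let $h_\sigma$ be obtained by adding independent $\mathcal N(0,\sigma^2)$ noise to the parameters of $\hat h$. The noise may be added to all parameters, or only to $v$ and the output weights. With infinitely many sampled hypotheses, the disagree ratio is $D(x)=\mathbb P[h_\sigma(x)\ne\hat h(x)]$.

Conjecture 2 of Anonymous (n.d.) asserts that $D(x_1)>D(x_2)$ if and only if $L(x_1)<L(x_2)$. The algorithm built on it, DRAL, queries the fraction $p$ of the pool with the largest $D$, and tunes $\sigma$ so that $\mathbb E\rho(h_\sigma,\hat h)=p$.

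**Theorem 4** *Let $f$ be regular in Setting II, and let $p$ be sufficiently small. Let $A_p$ be a set of unit vectors of probability $p$ consisting of points of smallest $L_s$. Let $B_p$ be a set of probability $p$ consisting either of points nearest to $\{f=0\}$, or of points of largest $D$, where $\sigma\le1$ satisfies $\mathbb E\rho(h_\sigma,\hat h)=p$. Then*
$$\frac{\mathbb P[A_p\cap B_p]}{p}\le\begin{cases}C\,\dfrac{\log\log(1/p)}{\log(1/p)},&s=1,\\[2mm] C\,p\log(1/p),&s=2.\end{cases}$$

The proof is in Appendix A.6. If the conjecture held, $B_p$ would be an admissible choice of $A_p$, and the ratio would equal $1$. So the conjecture fails for $s=1,2$. It also fails for $s\ge3$, where $L_s$ is constant and, for small $\sigma$, $D$ is not. In these examples the disagree ratio does select samples near the boundary. It is the LPDR that stops doing so.

## 5 Conclusion

For regular one-hidden-layer networks, the LPDR is comparable to the margin exactly when no neuron is spare, and it vanishes identically exactly when at least three are spare. A more accurate estimator cannot repair this, since the results concern the exact LPDR.

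The matching bounds are limited to one hidden layer with independent neurons, and their constants depend on the network. We do not know the exact orders for $k>d$ or for greater depth. The results also do not concern the variant of LPDR whose infimum ranges only over last layers with frozen features.

## References

Anonymous. Active learning: Sampling in the least probable disagreement region. Manuscript under double-blind review, n.d.

M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In COLT, 2007.

N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, and A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. In EUROCRYPT, 2025.

S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. In ICLR, 2024.

E. Friedman. Active learning for smooth problems. In COLT, 2009.

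M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

S. Hanneke. Theory of disagreement-based active learning. Foundations and Trends in Machine Learning, 7(2–3):131–309, 2014.

K. A. Lindsey. The geometry of limits in ReLU function spaces. arXiv:2610.33779, 2026.

P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. Foundations of Computational Mathematics, 21, 2021.

M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. In ICLR, 2020.

Y. Zhu. Interactive machine learning: From theory to scale. arXiv:2512.23924, 2026.

Y. Zhu and R. Nowak. Active learning with neural networks: Insights from nonparametric statistics. In NeurIPS, 2022.

## A Proofs of Theorems

### A.1 Notation

In Setting I, identify $x$ with $(1,x)$ and extend every network homogeneously to $\Omega=\{y\in\mathbb R^{d+1}:y_0>0\}$, so that $z_0=a_0y_0$. In Setting II, let $\Omega=\mathbb R^d\setminus\{0\}$. All hyperplanes in the proof of Theorem 1 pass through the origin.

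Classifiers are constant on rays. We may therefore replace the law of $X$ by a measure $\mu$ on the shell $1/2<\|y\|<2$ with the same law of directions, whose density is constant along rays. This density is bounded above, and it is bounded below on compact subsets of the shell that lie in $\Omega$. Rescaling a point by a bounded factor changes $\psi_s$ by a bounded factor. It thus suffices to prove Theorem 1 on a compact set $\mathcal K\subset\Omega$ of unit vectors.

Complete $z_0,\dots,z_k$ to a linear coordinate system, and put $H_j=\ker z_j$ for $1\le j\le k$. The *active set* of $y$ is $S=\{j\in[k]:z_j(y)>0\}$. Where the active set is $S$, the network equals $f_S=z_0+\sum_{j\in S}\varepsilon_jz_j$. Replacing the coordinate $z_0$ by $f$ preserves volume, so
$$\mu\{|f|\le t\}\le Ct,\qquad\mu\{|z_j|\le w\}\le Cw,\qquad\mu\{|f|\le t,\ |z_j|\le w\}\le Ctw.\tag{1}$$
The *cost* of a network $g$ is $\rho(\operatorname{sgn}g,\hat h)$.

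### A.2 Proof of Theorem 1: Upper Bounds

Fix $x\in\mathcal K$ and let $t=|f(x)|$. Let $u(y)$ be $y_0/x_0$ in Setting I and $x^{\mathsf T}y$ in Setting II. Then $u(x)=1$ and $\|u\|\le C$, and adding a multiple of $u$ to a network requires no neuron. If $t=0$, an arbitrarily small multiple flips $x$, so $L_s(x)=0$. Assume $t>0$, and put $\varsigma=-\operatorname{sgn}f(x)$.

A compactly supported, continuous, piecewise linear function has the form $\varphi(\xi)=\sum_i\alpha_i(\xi-\xi_i)_+$ with $\sum_i\alpha_i=\sum_i\alpha_i\xi_i=0$. For a linear form $z$, these identities give
$$b:=\sum_i\alpha_i(z-\xi_iu)_+=\tfrac12\sum_i\alpha_i|z-\xi_iu|=|u|\,\varphi(z/u),$$
with $b=0$ where $u=0$. Take $z=z_j$, and suppose that $\varphi$ has a kink at $0$ and $r$ other kinks. Then $f+b$ needs at most $k+r$ neurons. It needs only $k+r-1$ if the slope of $\varphi$ jumps by $-\varepsilon_j$ at $0$.

If $|\varphi|\le h$ and $\varphi$ is supported in $[-w,w]$, then $f+b$ costs at most $Chw$ by (1). Write $\zeta=z_j(x)$, so that $b(x)=\varphi(\zeta)$. We describe $\varphi$ for $\zeta\ge0$. For $\zeta<0$ it is reflected, which preserves the slope jump at $0$.

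**Case $s=0$.** The network $f+2\varsigma tu$ flips $x$ at cost at most $Ct$.

**Case $s=1$.** Fix any $j$. Suppose first that $\varepsilon_jf(x)<0$, and put $w=t+\zeta$. Let $\varphi$ be the triangle with feet $-8t$ and $8w$ and with $\varphi(0)=8\varepsilon_jtw/(t+w)$. Its slope jump at $0$ is $-\varepsilon_j$. Its height lies in $[4t,8t]$, and $|\varphi(\zeta)|>t$. It flips $x$ at cost at most $Ctw$.

Suppose next that $\varepsilon_jf(x)>0$. If $\zeta=0$, use the case $s=0$. Otherwise put $\xi_1=\min(\zeta,4t)$, and let $\varphi$ be the triangle with feet $0$ and $2\zeta$ and with peak value $-\varepsilon_j\xi_1$ at $\xi_1$. Its slope jump at $0$ is $-\varepsilon_j$, and $|\varphi(\zeta)|\ge\min(\zeta,2t)$. For small $\eta>0$, the network $f+b+\varsigma((t-\zeta)_++\eta)u$ flips $x$. By (1) it costs at most $C(t\zeta+(t-\zeta)_++\eta)$. Letting $\eta\to0$ and minimizing over $j$ gives $L_1\le C\psi_1$.

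**Case $s=2$.** Choose $j$ with $\zeta=\kappa(x)$. If $\zeta=0$, a triangle with kinks $-\eta,0,\eta$ and peak $2\varsigma t$ flips $x$ at cost $O(\eta)$. Let $\zeta>0$. The triangle with kinks $0,\zeta,2\zeta$ and peak $2\varsigma t$ gives $L_2(x)\le Ct\zeta$.

It remains to show $L_2(x)\le C\zeta^2$. We may assume that $\zeta$ is small, so that $z_j-\zeta u$ is a nonzero form. Let $\varphi$ have kinks $0,\zeta-\eta,\zeta,\zeta+\eta$, with values $0,\ -\varepsilon_j(\zeta-\eta),\ 2\varsigma t,\ 0$. Its slope jump at $0$ is $-\varepsilon_j$, so $f+b$ has $k+2$ neurons, and it flips $x$. Its cost is at most $C\zeta^2+\mu\{|z_j-\zeta u|\le\eta|u|\}$, and the last term tends to $0$ with $\eta$.

**Case $s\ge3$.** Take a nonzero form $z$ with $z(x)=0$, and the triangle with kinks $-\eta,0,\eta$ and peak $2\varsigma t$. It flips $x$ at cost $O(\eta)$.

### A.3 Proof of Theorem 1: Lower Bounds

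We first show that the decision boundary crosses every hyperplane in many places. This forces a low-cost network to be close to $f$, except in thin slabs around the $H_j$. We then bound what can happen inside these slabs.

A *crossing point* of a hyperplane $H$ is a point $y\in H\cap\Omega$ such that $f(y)=0$ and $f_S$ does not vanish identically on $H$, where $S$ is the active set of $y$.

**Lemma 1** *Let $H$ be a hyperplane meeting $\Omega$. Let $\mathcal B$ be a family of at most $2k+40$ other hyperplanes, including every $H_j\neq H$. Then $H$ has two crossing points outside $\bigcup\mathcal B$ with different active sets.*

*Proof.* Write $H=\ker z_H$. Choose $Q\subset[k]$ consisting of two indices of each sign. If $z_H$ involves any of $z_1,\dots,z_k$, choose $Q$ to contain one such index. For $R\subset[k]\setminus Q$, let $C_R$ be the set of $y\in H\cap\Omega$ with $z_j>0$ for $j\in R$ and $z_j<0$ for $j\in[k]\setminus(Q\cup R)$. This set is convex and relatively open. It is nonempty by the choice of $Q$.

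Some nonzero vector of $H$ is supported on the two coordinates of $Q$ that have $\varepsilon_j=1$. Moving along it or its negative stays in $C_R$ and sends $f$ to $+\infty$. The other two coordinates similarly send $f$ to $-\infty$.

Take a segment in $C_R$ from a point with $f>0$ to a point with $f<0$. Choose it generically, so that it avoids each subspace $H\cap H'\cap\ker f_S$, $H'\in\mathcal B$, that has codimension two in $H$. Let $y$ be the first zero of $f$ on the segment, and let $S$ be the active set just before $y$. Then $S\setminus Q=R$, $f_S(y)=0$ and $f_S|_H\ne0$.

If $y\notin\bigcup\mathcal B$, then $y$ is a crossing point with active set $S$. If $y\in H'\in\mathcal B$, genericity gives $H\cap H'\subset\ker f_S$, that is, $f_S\in\operatorname{span}(z_H,z_{H'})$. The forms $f_S$ are the vertices of a cube, and all have $z_0$-coefficient $1$. A two-dimensional space therefore contains at most two of them. So each $H'$ spoils at most two sets $R$. Since $2^{k-4}\ge2(2k+40)+2$, two sets $R$ remain. ∎

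Let $\mathcal A$ be a family of at most $2k+2$ hyperplanes meeting $\Omega$, including $H_1,\dots,H_k$. Fix forms $z_H$ defining them, with $z_{H_j}=z_j$. Let $\mathcal V$ be the finite-dimensional space of functions
$$E=A+\sum_{H\in\mathcal A}\mathbb I[z_H>0]\,J_H\qquad\text{on }\Omega\setminus\textstyle\bigcup\mathcal A,$$
where $A$ and the $J_H$ are linear forms. These forms are determined by $E$, and we give $\mathcal V$ the Euclidean norm of their coefficients. Note that $f\in\mathcal V$.

**Lemma 2** *If $E\in\mathcal V$ vanishes wherever $f$ does on $\Omega\setminus\bigcup\mathcal A$, then $E$ is a multiple of $f$.*

*Proof.* Take a crossing point of $H\in\mathcal A$, with active set $S$, that lies on no other member of $\mathcal A$. Near it, let $f^\pm$ and $E^\pm$ be the linear pieces on the two sides of $H$. Then $f^-=f_S$. The difference $f^+-f^-$ is $\varepsilon_jz_j$ if $H=H_j$, and is zero otherwise. Each $\ker f^\pm$ is transversal to $H$, so $E^\pm$ vanishes on an open piece of it. Hence $E^\pm=\lambda^\pm f^\pm$, and
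$$J_H=(\lambda^+-\lambda^-)f_S+\lambda^+(f^+-f^-).$$

Lemma 1 gives a second such expression with $S'\ne S$. The forms $f_S,f_{S'}$ are linearly independent, and they do not involve $z_j$ when $H=H_j$. Thus $\lambda^+=\lambda^-$. It follows that $J_{H_j}=\lambda_j\varepsilon_jz_j$ for some $\lambda_j$, and that all other $J_H$ vanish.

At the crossing point of $H_j$ we now have $A+\sum_{i\in S}\lambda_i\varepsilon_iz_i=\lambda_jf_S$. Comparing $z_0$-coefficients shows that all $\lambda_j$ equal one number $\lambda$. Then $A=\lambda z_0$, so $E=\lambda f$. ∎

**The sequence.** Suppose that the lower bound fails for some $s\le2$. Then there is a sequence of networks $g$ with $k+s$ neurons, and of points $x\in\mathcal K$ flipped by them, whose costs satisfy
$$\psi_s(x)>0,\qquad\rho=o(\psi_s(x)).\tag{2}$$
In particular $\rho\to0$. We omit the sequence index and pass to subsequences freely. Statements hold for all late terms, and constants may depend on the subsequence.

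Write $g=A+\sum_i\alpha_i(p_i)_+$, where the unit forms $p_i$ converge. We allow an arbitrary linear form $A$. Since $p_+=(-p)_++p$, we may then reverse any $p_i$. A neuron whose limiting hyperplane misses $\Omega$ is eventually linear on each compact subset of $\Omega$. We move it into $A$, since only finitely many compact sets are used below.

Let $\mathcal A$ consist of the remaining limiting hyperplanes and $H_1,\dots,H_k$. Let $I_H$ be the set of neurons whose hyperplane tends to $H$, oriented so that $p_i$ tends to a positive multiple of $z_H$. Put
$$J_H=\sum_{i\in I_H}\alpha_ip_i,\qquad\bar g=A+\sum_{H}\mathbb I[z_H>0]J_H\in\mathcal V.$$
On each compact subset of $\Omega\setminus\bigcup\mathcal A$, eventually $g=\bar g$.

**Lemma 3** *After multiplying each $g$ by a positive number, $\|\bar g-f\|\le C\rho$.*

*Proof.* Since $\rho\to0$, we have $\bar g\neq0$. Let $\bar g/\|\bar g\|\to G$. Then $Gf\ge0$ on $\Omega\setminus\bigcup\mathcal A$, as otherwise $\rho$ would stay bounded away from zero. Near a zero of $f$ in this set, both functions are linear and $f$ changes sign, so $G$ vanishes at that zero. By Lemma 2, $G$ is a positive multiple of $f$.

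Rescale $g$ so that $\bar g-f\perp f$. Then $\beta:=\|\bar g-f\|\to0$, and we may assume $\beta>0$. Let $(\bar g-f)/\beta\to E$. Since $E$ is a unit vector orthogonal to $f$, Lemma 2 gives a unit vector in $\Omega\setminus\bigcup\mathcal A$ at which $f=0$ and $E\ne0$. On a fixed small ball around it, $f$ is a nonzero linear form, while $g-f$ has constant sign and size at least $c\beta$. Hence $\rho\ge c\beta$. ∎

**Decomposition of $g$.** Put $U_j=\varepsilon_jJ_{H_j}$. By Lemma 3, $\|U_j-z_j\|=O(\rho)$. So every $I_{H_j}$ is nonempty, which accounts for $k$ neurons.

For any other $H$, we therefore have $|I_H|\le2$, and also $\|J_H\|=O(\rho)$. Such a group contributes $O(\rho)$ to $g$, uniformly on the shell. Indeed, if its coefficients have the same sign, then $\sum|\alpha_i|\le2\|J_H\|$, because its forms have the same limit. If they have opposite signs, its contribution is at most $|J_H|$ in absolute value, because $t\mapsto t_+$ is 1-Lipschitz. Consequently, on compact subsets of $\Omega$,
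$$g=f+\sum_{j=1}^kb_j+O(\rho),\qquad b_j:=\sum_{i\in I_{H_j}}\alpha_i(p_i)_+-\varepsilon_j(U_j)_+.\tag{3}$$
If $|I_{H_j}|=1$, then $b_j=0$. So at most $s$ of the $b_j$ are nonzero.

Let $t=|f(x)|$. Since $\psi_s(x)\le Ct$, (2) gives $\rho=o(t)$. A flip requires $|g(x)-f(x)|\ge t$. For $s=0$ this contradicts (3). For $s=1,2$ it gives a fixed index $j$ with
$$|b_j(x)|\ge t/3,\qquad r:=|I_{H_j}|\in\{2,3\}.\tag{4}$$

**The profile of $b_j$.** Let $e$ be the coordinate vector of $z_j$, and write $y=y'+\xi e$ with $y'\in H_j$ and $\xi=z_j(y)$. Each of the $r+1$ forms in $b_j$ is a positive multiple of $\xi-\xi_i(y')$, where $\xi_i$ is a linear form on $H_j$ tending to zero. Give index $0$ to $U_j$. Then
$$b_j=\sum_{i=0}^r\gamma_i(\xi-\xi_i(y'))_+,\qquad\sum_i\gamma_i=0,\quad\sum_i\gamma_i\xi_i=0,\quad|\gamma_0|\to1,\quad\|\xi_0\|=O(\rho).\tag{5}$$
For fixed $y'$, this function of $\xi$ vanishes outside the interval spanned by its kinks $\xi_i(y')$. Its value at the kink $\xi_l$ is $\frac12\sum_i\gamma_i|\xi_l-\xi_i|$.

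Consider the forms $\xi_i-\xi_l$, of which there are at most 6, and the forms $\sum_{i\ne l}\pm\gamma_i(\xi_l-\xi_i)$, of which there are at most 32. We may assume that each is either identically zero or converges after normalization. Extend the limiting kernels to hyperplanes other than $H_j$. By Lemma 1, there is a unit crossing point $y^*$ of $H_j$ outside these hyperplanes and the other members of $\mathcal A$. So on a fixed small ball $B\subset H_j$ centered at $y^*$, each listed form has constant sign and size comparable to its norm.

In particular, the kinks have a constant order $\xi_{(0)}\le\dots\le\xi_{(r)}$ over $B$. On the line $y^*+\mathbb Re$, let $w_l$ be the length of the $l$th interval $[\xi_{(l-1)},\xi_{(l)}]$, and let its *height* $h_l$ be the maximum of $|b_j|$ on it. Put $W=\sum_lw_l$ and $h=\max_lh_l$. Note that $W\to0$.

**Lemma 4** *For every $l$, $\;w_l\min(h_l,1)\le C\rho$.*

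*Proof.* We may assume that $w_l>0$ and that $h_l$ exceeds a large multiple of $\rho$. Parametrize the $l$th interval over $y'\in B$ by a convex combination $\xi^\nu(y')$ of its endpoints, $0\le\nu\le1$, starting at the endpoint where $h_l$ is attained. Over $B$, the values of $b_j$ at the two endpoints keep their signs and vary by bounded factors. So for some fixed $\nu_0>0$, the function $b_j$ has constant sign and size at least $ch_l$ whenever $y'\in B$ and $\nu\le\nu_0$.

On this region the other $b_i$ vanish, since their supports shrink to the $H_i$. By (3), $g$ disagrees with $f$ wherever $f$ and $b_j$ have opposite signs and $|f|<c'\min(h_l,1)$.

Let $S$ be the active set of $y^*$. For fixed $\nu$,
$$f(y'+\xi^\nu(y')e)=f_S(y')+\varepsilon_j(\xi^\nu(y'))_+.$$
This function of $y'$ is $C$-Lipschitz. It converges uniformly to $f_S$, a nonzero form on $H_j$ that vanishes at $y^*$. On every chord of $B$ parallel to the gradient of $f_S|_{H_j}$ and close to $y^*$, it therefore takes all values in a fixed interval around $0$. By the Lipschitz bound, the disagreement condition holds on a subset of $B$ of volume at least $c\min(h_l,1)$. The map $(y',\nu)\mapsto y$ has Jacobian comparable to $w_l$, and integration over $\nu\le\nu_0$ finishes the proof. ∎

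**From $y^*$ to $x$.** Write $x=x'+\xi e$. By the choice of $y^*$,
$$|\xi_i(x')-\xi_l(x')|\le C|\xi_i(y^*)-\xi_l(y^*)|\quad\text{for all }i,l.\tag{6}$$
Since $b_j(x)\neq0$, the number $\xi$ lies in the interval spanned by the $\xi_i(x')$. This interval has length at most $CW$.

Let $m_l$ be the $l$th partial sum of the $\gamma_i$, taken in the order of the kinks at $y^*$. Then $|m_l|w_l\le2h_l$, because $m_l$ is the slope on the $l$th interval whenever $w_l>0$. Summation by parts gives
$$b_j(x)=\sum_{l=1}^rm_l\big[(\xi-\xi_{(l-1)}(x'))_+-(\xi-\xi_{(l)}(x'))_+\big].$$
By (6), $|b_j(x)|\le Ch$. Together with (4) and (5), this yields
$$t\le Ch,\qquad|z_j(x)|\le CW+O(\rho).\tag{7}$$

**Case $r=2$.** The profile at $y^*$ is a triangle of height $h$ and base $W$. Its slope jump at each kink is at least $h/W$ in absolute value. Since $|\gamma_0|\to1$, we get $h\le CW$. Both intervals have height $h$, so $hW\le C\rho$ by Lemma 4. Then (7) and $\rho=o(t)$ give
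$$t\,(t+|z_j(x)|)\le ChW\le C\rho.\tag{8}$$
For $s=2$ this contradicts (2), because $\psi_2(x)\le t|z_j(x)|$.

For $s=1$, $b_j$ is the only nonzero term in the sum in (3). The function $\varepsilon_j\sum_{i\in I_{H_j}}\alpha_i(p_i)_+$ has the form $P_++Q_+$ with $P+Q=U_j$, or $P_+-Q_+$ with $P-Q=U_j$. (Two negative terms are impossible, since both $p_i$ tend to a positive multiple of $z_j$, as does $U_j$.) In both cases it is at least $\min(U_j,0)$, so $\varepsilon_jb_j\ge-|U_j|$. If $\varepsilon_jf(x)>0$, the flip gives $\varepsilon_jg(x)\le0$, and (3) gives $\varepsilon_jf(x)-|z_j(x)|\le C\rho$. With (8), we obtain $\psi_1(x)\le C\rho$ for either sign of $f(x)$. This contradicts (2).

**Case $r=3$.** Here $s=2$. Write $\kappa=\kappa(x)$ and $\tau=\min(t,\kappa)$, so that $\rho=o(\kappa\tau)$. The height $h$ is attained at an interior kink. By (7) and Lemma 4, the two intervals next to it have length $O(\rho/\tau)=o(\kappa)$. Call their three endpoints the *spike*.

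The remaining kink, say $\xi_i$, is an end kink. Let $w$ be the length of its interval, whose height is then $|\gamma_i|w$. By (7), $\kappa\le Cw+o(\kappa)$. Hence $w\ge c\kappa$ and $W\le Cw$. Lemma 4 now gives
$$|\gamma_i|\,w=O(\rho/\kappa)=o(\tau).$$
Since $\tau\le Cw$, we have $\gamma_i\to0$. So $i\ne0$, and $\xi_0$ belongs to the spike.

By (5) and (6), all three kinks of the spike are $o(\kappa)$ at $x'$, whereas $|\xi|\ge\kappa$. Thus $\xi$ lies on one side of all three. By (5), their total contribution to $b_j(x)$ is either $0$ or $-\gamma_i(\xi-\xi_i(x'))$. In both cases
$$|b_j(x)|\le|\gamma_i|\,|\xi-\xi_i(x')|\le C|\gamma_i|w=o(t).$$
This contradicts (4) and completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

For part 1, we may assume $h'(x)=\hat h(x)$. By Fubini's theorem, almost every affine hyperplane $\{\ell=0\}$ through $x$ has probability $\mathbb P[X=x]$. The three spare neurons can compute
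$$\chi=(\ell/\delta+1)_+-2(\ell/\delta)_++(\ell/\delta-1)_+=(1-|\ell|/\delta)_+.$$
Let $Z$ be the vector of pre-activations of the next layer, and choose $\tilde x$ with $h'(\tilde x)\ne h'(x)$. Add $(Z(\tilde x)-Z(x))\chi$ to $Z$. This flips $x$ and changes $h'$ only on $\{|\ell|<\delta\}$. Let $\delta\to0$ and use the triangle inequality for $\rho$.

For part 2, let the active neuron be $\ell_+$, with $\ell(x)=t>0$. Let the first spare neuron compute $(t-\ell)_+$. For $\delta<t$, let the second compute
$$\Big(1+\frac{t-\ell_+-2(t-\ell)_+}{\delta}\Big)_+=\Big(1-\frac{|\ell-t|}{\delta}\Big)_+.$$
Feed this into the following layer as in part 1. ∎

### A.5 Proof of Theorem 3

Splitting the range of $|f|$ dyadically in (1) gives, for $0<r\le t$,
$$\mu\{|f|\kappa\le r,\ |f|\le t\}\le Cr\,(1+\log(t/r)).\tag{9}$$
The upper bound for $s=0$ is (1). For $s=1$ it follows from (9) and $\psi_1\ge|f|\kappa$. For $s=2$, the condition $\psi_2\le r$ implies $\kappa\le\sqrt r$ or $|f|\kappa\le r$, and these events have total measure $O(\sqrt r)$.

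For the lower bounds, in either setting, work near a unit crossing point of $H_1$. There $f$ and $z_1$ are two coordinates, both vanishing at that point, and $\mu$ is comparable to volume. By Theorem 1, the set $\{L_s<r\}$ locally contains

- $\{|f|\le cr\}$ for $s=0$;
- $\{|f|\le|z_1|,\ |f||z_1|\le cr\}$ for $s=1$;
- $\{|z_1|\le c\sqrt r\}$ for $s=2$.

These have measures of order $r$, $r\log(1/r)$ and $\sqrt r$. The case $s\ge3$ is immediate. The claims on $\theta$ follow from $\{L_s<r\}\subset\mathrm{DIS}(r)\subset\{L_s\le r\}$. ∎

### A.6 Proof of Theorem 4

We first show that $B_p\subset\{|f|\le Cp\}$. For the nearest points, this holds because $f$ is Lipschitz and the points within distance $Cp$ of $\{f=0\}$ have probability at least $2p$.

For the disagree ratio, let $g$ be the perturbed network. For $\sigma\le1$ we have $\mathbb E\sup_{\|y\|=1}|g-f|\le C\sigma$. Markov's inequality and (1) then give
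$$D(y)\le C\sigma/|f(y)|,\qquad\mathbb E\rho(h_\sigma,\hat h)\le C\sigma.$$
For a unit vector $y$, write $g(y)-f(y)=\sigma(G+Y)$. Here $G\sim\mathcal N(0,1)$ comes from the noise on $v$, and $Y$ is independent of $G$ with $\mathbb E|Y|\le C$. Hence for each $M$ there is $c_M>0$ such that $D\ge c_M$ on $\{|f|\le M\sigma\}$.

Since $\mathbb P[|f|\le t]\ge ct$ for $t\le1$, it follows that $p=\mathbb E\rho(h_\sigma,\hat h)\asymp\sigma$. Fix $M$ so that $\mathbb P[|f|\le M\sigma]\ge2p$ for all small $p$. Then $D\ge c_M$ throughout $B_p$, and the upper bound on $D$ gives $|f|\le Cp$ there.

By Theorem 3, $A_p\subset\{L_s\le r\}$, with $r=Cp/\log(1/p)$ for $s=1$ and $r=Cp^2$ for $s=2$. For $s=1$, Theorem 1 gives
$$A_p\cap B_p\subset\{|f|\kappa\le Cr,\ |f|\le Cp\},$$
which has probability $O(r\log\log(1/p))$ by (9). For $s=2$, it gives
$$A_p\cap B_p\subset\{\kappa\le Cp,\ |f|\le Cp\}\cup\{|f|\kappa\le Cp^2\},$$
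which has probability $O(p^2\log(1/p))$ by (1) and (9). Dividing by $p$ proves the theorem. ∎
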